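# A Short Convergence Proof for Decentralized Electric Vehicle Charging with Bounded Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gan, Topcu and Low proved that their decentralized protocols for charging $N$ electric vehicles (EVs) converge to the set of optimal charging profiles. They assume a feasible problem, a strictly convex cost with $\beta$-Lipschitz derivative, delays and update intervals bounded by $d$, and a step size $0<\gamma<1/(N\beta(3d+1))$, where $d=0$ stands for the synchronous protocol. We give a short, self-contained proof of this theorem, with all of its conclusions and its full step size range. The proof rests on one inequality that compares the current profile with an arbitrary feasible profile. Comparison with the previous profile shows that the steps vanish, and comparison with an optimal profile then shows that the cost tends to its minimum. No analysis of stationary points is needed. A separate extension shows that, with the other assumptions unchanged, each EV only needs to update infinitely often.**

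***Index Terms*—Asynchronous gradient projection; electric vehicle charging; valley filling.**

## NOTATION

| Symbol | Meaning |
|---|---|
| $t,\ n,\ k$ | time slot in $\{1,\dots,T\}$, EV in $\{1,\dots,N\}$, iteration |
| $D$ | base demand, a vector in $\mathbb R^T$ |
| $r=(r_1,\dots,r_N)$ | charging profile, with $r_n\in\mathbb R^T$ |
| $R_r$, $R^k$ | the aggregates $\sum_n r_n$ and $\sum_n r_n^k$ |
| $\mathcal F_n$, $\mathcal F$, $\mathcal O$ | feasible set of EV $n$, joint feasible set, optimal set |
| $p^k$ | price broadcast by the utility |
| $P^k$ | true price $U'(D+R^k)$ |
| $\delta_n^k$, $\pi_k$ | step $r_n^{k+1}-r_n^k$, total step length $\sum_n\lVert\delta_n^k\rVert$ |
| $\langle\cdot,\cdot\rangle$, $\lVert\cdot\rVert$ | Euclidean inner product and norm |

Scalar functions act on vectors entry by entry.

## I. INTRODUCTION

EV charging can be shifted to the hours in which other demand is low. Gan, Topcu and Low [1] do this with a protocol in which a utility broadcasts prices and each EV responds with a projected gradient step. Their main theorem states that the protocol approaches the optimal charging profiles, even when updates are asynchronous and use outdated information. It requires bounded delays and update intervals, and a step size below an explicit threshold.

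Earlier proofs of such statements mostly take one of two routes. The first shows that the steps are square summable, and then argues separately that limit points are stationary. Reference [2, Section 7.5] is the standard source, and reference [3] obtains linear rates under further assumptions. Reference [1] follows this route. It analyzes the synchronous algorithm, characterizes its fixed points, and derives a second descent estimate for the asynchronous algorithm. It then excludes nonoptimal limit points by a contradiction along nested subsequences. Reference [4] extends the route to nonconvex, nonsmooth problems, with a stated step size range that is smaller than that of [1] when specialized to asynchronous charging. The second route, taken in [5] for unconstrained problems, constructs a Lyapunov function from the cost and a weighted history of the steps.

This paper makes two contributions. First, we prove the synchronous and asynchronous theorems of [1] together, by two substitutions in a single inequality. This removes the stationarity argument of the first route without introducing the Lyapunov function of the second. The proof uses no fixed point characterization, no continuity of the update map, and no quadratic upper bound on the cost. Second, we use the same inequality to remove the bound on the time between updates of an EV, keeping the bounds on the delays and on the utility's update intervals.

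The simplification lies in the arrangement of the proof, and its ingredients have precedents. Using one inequality at both the previous iterate and an optimum is familiar from the synchronous analysis in [6, Lemma 2.3 and Theorem 3.1], and we claim no gain over that analysis in the synchronous case alone. The closest asynchronous work is [4]. It uses the optimality condition from each block's last update to prove stationarity (Theorem 6 there) and to bound the optimality gap under an error bound assumption (Lemma 7 there), in both cases after a separate descent argument. Our delay estimate and the summation in Step 1 below are the classical ones of [2], also used in [1]. No result of these works is assumed.

Section II states the charging problem, and Section III records one property of its solutions. Section IV describes the algorithms and proves the main theorem. Section V contains the extension.

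## II. PROBLEM FORMULATION

EV $n$ has rate limits $\overline r_n(t)\ge0$ and a required total $R_n$. Its feasible profiles form the compact convex set

$$\mathcal F_n:=\Big\{r_n\in\mathbb R^T:\ 0\le r_n(t)\le\overline r_n(t)\text{ for all }t,\ \ \sum_t r_n(t)=R_n\Big\}.$$

The cost of a profile $r$ is

$$L(r):=\sum_{t=1}^T U\big(D(t)+R_r(t)\big).$$

As in [1], we assume throughout that $\mathcal F:=\mathcal F_1\times\dots\times\mathcal F_N$ is nonempty, that $U:\mathbb R\to\mathbb R$ is strictly convex and differentiable, and that $U'$ is Lipschitz with constant $\beta>0$.

*Definition 1:* Let $L^*:=\min_{\mathcal F}L$, which exists by compactness, and let $\mathcal O:=\{r\in\mathcal F: L(r)=L^*\}$. We write $r^k\to\mathcal O$ if the distance from $r^k$ to $\mathcal O$ tends to zero.

## III. OPTIMAL CHARGING PROFILE

The following property reduces the convergence of profiles to the convergence of costs.

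*Property 1:* If $r^k\in\mathcal F$ and $L(r^k)\to L^*$, then $r^k\to\mathcal O$, and $R^k\to R_{r^*}$ for every $r^*\in\mathcal O$.

*Proof:* The set $\mathcal F$ is compact, and every limit point of the sequence has cost $L^*$. Hence $r^k\to\mathcal O$. All optimal profiles have the same aggregate, since otherwise the midpoint of two of them would cost less than $L^*$ by strict convexity. Hence $R^k\to R_{r^*}$. ∎

## IV. DECENTRALIZED ALGORITHMS

### A. Synchronous and Asynchronous Updates

We recall the algorithms of [1], omitting the stopping tests because the theorem concerns $k\to\infty$. Start from $r^0=0$ and $p^0=U'(D)$, and read negative superscripts as $0$. EV $n$ updates at the iterations in a set $K_n$, and the utility at those in a set $K_u$:

$$r_n^{k+1}=\operatorname*{argmin}_{x\in\mathcal F_n}\ \gamma\big\langle p^{k-a_n(k)},x\big\rangle+\tfrac12\|x-r_n^k\|^2,\qquad k\in K_n,\tag{1}$$

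$$p^{k+1}=U'\Big(D+\sum_n r_n^{k+1-b_n(k)}\Big),\qquad k\in K_u.\tag{2}$$

At other iterations the corresponding variable keeps its value.

**Algorithm A1 (synchronous):** Everyone updates at every iteration, and all delays are zero. For this algorithm we put $d:=0$.

**Algorithm A2 (asynchronous):** For some integer $d\ge1$, the delays $a_n(k)$ and $b_n(k)$ lie in $\{0,\dots,d\}$. Each of $K_1,\dots,K_N,K_u$ meets every set of $d$ consecutive positive integers.

In either algorithm, for $l\ge2d$,

$$p^l=U'\Big(D+\sum_n r_n^{\sigma_n}\Big)\quad\text{for some indices }\ l-2d\le\sigma_n\le l.$$

Indeed, $p^l$ was computed at most $d$ iterations earlier, from profiles delayed by at most $d$. Since $r_n^{k+1}-r_n^{\sigma_n}=\sum_{i=\sigma_n}^k\delta_n^i$, the Lipschitz condition gives

$$\|P^{k+1}-p^l\|\le\beta\,(\pi_{l-2d}+\dots+\pi_k),\qquad 2d\le l\le k.\tag{3}$$

### B. Convergence

Let $k>4d$. By then every EV has updated, so $r^k\in\mathcal F$. Let $j=j(n,k)$ be the last iteration in $K_n$ with $j\le k$. Then $j\ge k-d$ and $r_n^{k+1}=r_n^{j+1}$. Define the *personal price* of EV $n$ as

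$$g_n^k:=p^{j-a_n(j)}+\delta_n^j/\gamma .$$

Every EV, whether it has just moved or is idle, holds a cheapest feasible profile at its personal price. This gives the inequality on which the proof rests.

*Lemma 1:* For $k>4d$ and every $z\in\mathcal F$,

$$L(r^{k+1})-L(z)\le\sum_n\big\langle P^{k+1}-g_n^k,\ r_n^{k+1}-z_n\big\rangle.\tag{4}$$

*Proof:* Convexity of $U$ gives $L(r^{k+1})-L(z)\le\sum_n\langle P^{k+1},r_n^{k+1}-z_n\rangle$. The objective in (1) at iteration $j$ has gradient $\gamma g_n^k$ at its minimizer $r_n^{j+1}=r_n^{k+1}$. Since $\mathcal F_n$ is convex, $\langle g_n^k,r_n^{k+1}-z_n\rangle\le0$, and (4) follows. ∎

The next theorem comprises Theorems 3, 4 and 5 of [1].

*Theorem 1:* Under the assumptions of Section II, run Algorithm A1 or A2 with

$$0<\gamma<\frac1{N\beta(3d+1)}.\tag{5}$$

Then $r^k\to\mathcal O$. Moreover, for every $r^*\in\mathcal O$,

- $R^k\to R_{r^*}$;
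- $p^k\to U'(D+R_{r^*})$;
- $\|r_n^{k+1}-r_n^k\|\to0$ for each $n$.

*Proof:* *Step 1: take $z=r^k$ in (4).* Only the EVs that update at iteration $k$ contribute, and for them $j=k$. Apply (3) with $l=k-a_n(k)\ge k-d$, and use $\sum_n\|\delta_n^k\|^2\ge\pi_k^2/N$, to get

$$L(r^{k+1})-L(r^k)\le\beta\sum_{i=0}^{3d}\pi_k\pi_{k-i}-\frac{\pi_k^2}{N\gamma}.$$

Sum over $4d<k\le K$, and put $S_K:=\sum_{k=0}^K\pi_k^2$. By the Cauchy–Schwarz inequality, each of the $3d+1$ sums $\sum_k\pi_k\pi_{k-i}$ is at most $S_K$. Therefore

$$\Big(\frac1{N\gamma}-\beta(3d+1)\Big)S_K\le L(r^{4d+1})-L^*+\frac{S_{4d}}{N\gamma}.$$

The coefficient on the left is positive by (5), and the right side does not depend on $K$. So $\sum_k\pi_k^2<\infty$ and $\pi_k\to0$, which is the last claim.

*Step 2: take $z=r^*$ in (4).* Apply (3) with $l=j-a_n(j)\ge k-2d$, and use $\|\delta_n^j\|\le\pi_j$, to get

$$0\le L(r^{k+1})-L^*\le\Big(\beta+\frac1\gamma\Big)(\pi_{k-4d}+\dots+\pi_k)\sum_n\operatorname{diam}\mathcal F_n\ \longrightarrow\ 0.\tag{6}$$

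Property 1 gives $r^k\to\mathcal O$ and $R^k\to R_{r^*}$. Hence $P^k\to U'(D+R_{r^*})$, and $p^k$ has the same limit by (3) with $l=k$. ∎

*Remark 1:* The proof uses only that the sets $\mathcal F_n$ are nonempty, compact and convex. It also yields a stopping certificate, since (6) bounds the excess cost in terms of the last $4d+1$ steps.

## V. EXTENSION TO RARELY UPDATING VEHICLES

This section is not needed for Theorem 1. The analyses in [1], [2] and [4] bound the time between updates of each block. For the charging sets $\mathcal F_n$ of Section II, this bound can be dropped. We use the fact that a cheapest profile depends only on the order of the prices, which also underlies [1, Theorem 2]. Proving convergence of a vector through its sorted entries is an idea from consensus theory [7].

*Theorem 2:* In Algorithm A2, require of the sets $K_n$ only that each is infinite. Keep the assumptions of Section II, the conditions on $K_u$ and on the delays, and (5). Then all conclusions of Theorem 1 hold.

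*Proof:* Replace the threshold $4d$ by one after which every EV has updated at some iteration beyond $4d$. Then (3), Lemma 1 and Step 1 hold as before, so $\sum_k\pi_k^2<\infty$. By (3), for large $j\in K_n$,

$$\|P^{j+1}-g_n^j\|\le\varepsilon_j:=(\beta+1/\gamma)(\pi_{j-3d}+\dots+\pi_j),\tag{7}$$

and $\sum_j\varepsilon_j^2<\infty$. It suffices to prove that $R^k$ converges. In that case, since $j=j(n,k)\to\infty$,

$$\|P^{k+1}-g_n^k\|\le\|P^{k+1}-P^{j+1}\|+\varepsilon_j\to0.$$

Then (4) gives $L(r^k)\to L^*$, and the proof ends as in Step 2.

Fix $c\in\mathbb R$ and define

$$\psi(v):=\max\{v-U'(c),0\},\qquad V_c(y):=\int_c^y\psi(U'(u))\,du,\qquad L_c(r):=\sum_tV_c\big(D(t)+R_r(t)\big).$$

The function $V_c$ is convex, zero for $y\le c$, and positive for $y>c$.

By the optimality conditions of linear programming, $x\in\mathcal F_n$ minimizes $\langle g,\cdot\rangle$ over $\mathcal F_n$ exactly when there is a $\lambda$ such that $x(t)=0$ wherever $g(t)>\lambda$, and $x(t)=\overline r_n(t)$ wherever $g(t)<\lambda$. Since $\psi$ is nondecreasing, this condition passes from $(g,\lambda)$ to $(\psi(g),\psi(\lambda))$. Thus $r_n^{k+1}$ also minimizes $\langle\psi(g_n^k),\cdot\rangle$, and the proof of Lemma 1 gives

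$$L_c(r^{k+1})-L_c(r^k)\le\sum_n\big\langle\psi(P^{k+1})-\psi(g_n^k),\ \delta_n^k\big\rangle\le\varepsilon_k\pi_k .$$

The last inequality uses (7) for the EVs that move, and the fact that $\psi$ is $1$-Lipschitz. As $\sum_k\varepsilon_k\pi_k<\infty$ and $L_c\ge0$, the sequence $L_c(r^k)$ converges.

Any two limit points $x,y$ of $D+R^k$ therefore satisfy

$$\sum_tV_c(x(t))=\sum_tV_c(y(t))\qquad\text{for all }c\in\mathbb R.$$

The least $c$ at which such a sum vanishes is the largest entry of the vector. So $x$ and $y$ have the same largest entry. Canceling its term and repeating shows that $y$ is a permutation of $x$.

Hence the bounded sequence $D+R^k$ has finitely many limit points. It eventually stays within small, mutually separated neighborhoods of them. Its increments tend to zero, so it eventually stays in just one of these neighborhoods, and it converges. ∎

## VI. CONCLUSIONS

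Once it has updated, each EV always holds a cheapest profile at its personal price. This fact and convexity give inequality (4), and two substitutions in (4) prove the convergence theorems of Gan, Topcu and Low under their original assumptions. The same inequality, applied to truncated costs, removes the bound on the EVs' update intervals. As in [1], the profiles are shown to approach the optimal set, and convergence of each individual profile to a single point is not asserted.

## REFERENCES

[1] L. Gan, U. Topcu and S. Low, "Optimal decentralized protocols for electric vehicle charging." Theorem numbers refer to the manuscript with this title. Related versions appear in *Proc. IEEE Conference on Decision and Control*, 2011, and *IEEE Transactions on Power Systems*, vol. 28, no. 2, 2013.

[2] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice-Hall, 1989.

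[3] P. Tseng, "On the rate of convergence of a partially asynchronous gradient projection algorithm," *SIAM Journal on Optimization*, vol. 1, no. 4, 1991.

[4] Y. Zhou, Y. Yu, W. Dai, Y. Liang and E. P. Xing, "Distributed proximal gradient algorithm for partially asynchronous computer clusters," arXiv:1704.03540, 2017.

[5] T. Sun, R. Hannah and W. Yin, "Asynchronous coordinate descent under more realistic assumptions," arXiv:1705.08494, 2017.

[6] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM Journal on Imaging Sciences*, vol. 2, no. 1, 2009.

[7] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Transactions on Automatic Control*, vol. 58, no. 1, 2013.
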